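# HOW LITTLE WORK DOES THE EXACT AVERAGE OF MONTE CARLO CFR NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo counterfactual regret minimization learns from sampled plays, and its guarantee concerns the exact reach-weighted average of its strategies. The best known rules for keeping that average spend $O(n)$ operations at each visited information set with $n$ actions. This looks unavoidable, because one sample can change all $n$ regrets and all $n$ probabilities. We prove that $O(\log n)$ operations suffice in the worst case for the whole visit: drawing the action, updating the regrets and keeping the exact average. The result covers regret matching, regret matching+ and their discounted and predictive forms, and it leaves the iterates unchanged. We also prove that regret matching and regret matching+ need $\Omega(\log n)$ comparisons per visit, even on typical runs and even if sampling and arithmetic are free. Variance-reducing baselines move every regret by a different amount. With them we keep the exact average in amortized time $O(\log^2 n)$ under regret matching+ and $O(n^{1/3+\kappa})$, for any $\kappa>0$, under regret matching. An exponent below $1/3$ would improve the exponent of Hopcroft's problem.

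## 1 INTRODUCTION

Large two-player zero-sum games with hidden information are usually solved by counterfactual regret minimization, or CFR (Zinkevich et al., 2007). Its output is an average in which every iteration is weighted, at each information set, by the probability that the player's own actions lead there. Outcome-sampling Monte Carlo CFR (Lanctot et al., 2009) makes an iteration cheap by following one sampled history per player. It still has to produce that average, including at the sets that the history misses.

Anonymous (2027) shows that the two usual averaging rules return something else and can fail to converge. Proposition 1 of that paper gives a remedy, the parent-read rule. It returns the exact average for $O(n)$ arithmetic operations per visit of a set with $n$ actions. Kozuno et al. (2021) obtain the same order of cost for a mirror-descent solver. Both methods skip the sets that were not sampled, and both process every action of a set that was. A set with thousands of bet sizes or bids therefore pays thousands of operations to learn about one of them.

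Skipping the unsampled actions is harder than skipping the unsampled sets, because those actions do not stand still. Suppose that the regrets at a set are $(-1,1,2,5)$ and that the last action is sampled with value $2.4$. The regrets become $(-2.5,-0.5,0.5,5.9)$. Every regret has moved, three probabilities have changed and an unsampled action has left the support. An action can leave and re-enter the support many times between two of its own samples, and its average depends on all of these events.

The order of the unsampled actions, however, has not changed. If the actions are kept sorted, then the regret update and the addition to the average are linear maps on a few contiguous ranges. A balanced tree can postpone and compose such maps. This raises three questions. How cheap can a visit become? Is that cost optimal? What remains possible when a baseline destroys the order?

We prove three results, which Table 1 collects. (1) A visit costs $O(\log n)$ operations in the worst case. A set needs memory only for the actions sampled there, and the exact average can be queried or played at any time (Theorem 1). (2) The logarithm is necessary for regret matching and regret matching+ (Theorem 2). (3) With a baseline the cost is still polylogarithmic under regret matching+ (Theorem 3). Under regret matching its exponent is $1/3$, unless point–line incidences can be detected polynomially faster than is now known (Theorem 4).

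Table 1: Operations per visit of a set with $n$ actions, with the exact average kept. The upper bounds with a baseline are amortized.

| Update | Parent-read rule | Upper bound here | Lower bound here |
|---|---|---|---|
| Regret matching, regret matching+ | $O(n)$ | $O(\log n)$ | $\Omega(\log n)$ |
| Discounted, predictive, exponential weights | $O(n)$ | $O(\log n)$ | none claimed |
| Regret matching+ with a baseline | $O(n)$ | $O(\log^2 n)$ | $\Omega(\log n)$ |
| Regret matching with a baseline | $O(n)$ | $O(n^{1/3+\kappa})$ | exponent $1/3$, conditionally |

## 2 Background

**Games and the exact average.** We consider finite extensive-form games with perfect recall. The actions at an information set $I$ of player $i$ are numbered $1,\dots,n$, where $n=|A(I)|$. Let $\sigma_t$ be the player's strategy before its update in iteration $t$. The own reach $\pi_i^{\sigma_t}(I)$ is the product of the player's action probabilities on the way to $I$. For iteration weights $\alpha_t>0$, put

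$$S_I^T(a)=\sum_{t\le T}\alpha_t\,\pi_i^{\sigma_t}(I)\,\sigma_t(I,a),\qquad W_I(T)=\sum_a S_I^T(a). \tag{1}$$

The exact average is $\bar\sigma^T(I,\cdot)=S_I^T/W_I(T)$, taken to be uniform if $W_I(T)=0$. The parent $(I',a')$ of $I$ is the player's last set and action before $I$. The parent-read rule of Anonymous (2027) is built on the identity

$$W_I(t)=S_{I'}^t(a'), \tag{2}$$

which follows from $\pi_i^\sigma(I)=\pi_i^\sigma(I')\sigma(I',a')$. A set without a parent has $W_I(t)=\sum_{\tau\le t}\alpha_\tau$.

**Outcome sampling.** A visit of $I$ is an iteration in which the history sampled for player $i$ passes through $I$. We drop $I$ from the notation when it is fixed. At a visit the player draws $a^*$ from $\xi=\varepsilon/n+(1-\varepsilon)\sigma$ and receives a payoff estimate $u$ from the rest of the history. Let $\lambda$ be the reach of the current history under the opponent and chance, divided by its sampling probability. The sampled regret is

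$$r(a)=v\,\mathbf 1\{a=a^*\}-c,\qquad v=\frac{\lambda u}{\xi(a^*)},\qquad c=\sigma(a^*)\,v, \tag{3}$$

and the estimate $\sigma(a^*)u/\xi(a^*)$ is passed toward the root. Regret matching (Hart & Mas-Colell, 2000) sets $R\leftarrow R+r$. Regret matching+ (Tammelin, 2014) sets $R\leftarrow(R+r)^+$, where $x^+=\max(x,0)$. Both start at $R=0$ and play in proportion to $R^+$, or uniformly if $R^+=0$. The opponent may be sampled with or without exploration.

**Cost.** As in the results that we improve, arithmetic on real numbers is exact and has unit cost. Comparisons, operations on labels and pointers, and uniform random draws also have unit cost, as do exponentials and logarithms when the update itself uses them. We never round a real number to an integer. Simulating the game and locating the record of a set are common to all solvers and are not counted. In upper bounds, $\log n$ stands for $\log_2(n+2)$.

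## 3 Averaging without touching every action

**The updates.** By (3), all unsampled actions at a visited set go through the same nondecreasing function. This is the property that we use.

**Definition 1 (monotone update).** *Each action has a score $x(a)$ and a mass $y(a)\ge0$, and all actions of a set start with the same pair. The strategy is $y/Y$ with $Y=\sum_a y(a)$, or uniform if $Y=0$. Scores and masses change only at visits. A visit computes a new pair for $a^*$, a nondecreasing function $f$ and a nonnegative function $g$. Both functions are continuous and piecewise affine with a bounded number of pieces. Every action other than $a^*$ is updated by $x\leftarrow f(x)$ and then $y\leftarrow g(x)$. Computing $f$, $g$ and the new pair takes $O(1)$ operations, given the old pair of $a^*$, the total $Y$ and $O(1)$ numbers that are stored or passed along the history.*

Table 2 gives the examples. Discounted CFR (Brown & Sandholm, 2019) multiplies positive and negative regrets by two positive factors in every iteration. This leaves the strategy unchanged, so the discounts can wait for the next visit. The function $d$ applies the accumulated factors, each of which is a ratio of global running products. The predictive form (Farina et al., 2021) uses the sampled regret of the latest visit as its prediction. IXOMD (Kozuno et al., 2021) reweights the sampled action and divides all probabilities by a normalizer $Z$.

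Table 2: What each update does to an unsampled action.

| Update | $f(x)$ | $g(x)$ |
|---|---|---|
| Regret matching | $x-c$ | $x^+$ |
| Regret matching+ | $(x-c)^+$ | $x^+$ |
| Discounted CFR | $d(x)-c$ | $x^+$ |
| Predictive regret matching+ | $(x-c)^+$ | $(x-c)^+$ |
| Exponential weights (IXOMD) | $x/Z$ | $x^+$ |

**Closing a set.** Each action also has a running sum $s(a)$, initially zero. To *close* $I$ at time $t$, we take the number $W=s_{I'}(a')$ from its parent, which must already be closed at $t$. Without a parent we take $W=\sum_{\tau\le t}\alpha_\tau$. We then set

$$w=W-\sum_a s(a),\qquad s\leftarrow s+w\,\sigma. \tag{4}$$

Afterwards $s=S_I^t$ (Lemma 1 in Appendix A). This is the parent-read step with its extra state removed. The number that it remembers from the previous visit equals $\sum_a s(a)$, and $W$ can be handed down the history.

**The sorted rule.** Give each action the vector $(1,x,y,s)$. Once $w$ and $Y$ are known, (4) is a single linear map of this vector, the same for all actions. Each piece of $f$ or $g$ is also a linear map, and it acts on a contiguous range of the actions sorted by score. We keep the sorted actions in a balanced tree whose nodes hold postponed linear maps (Lemma 2). A maximal run of consecutive labels that have never been sampled is stored as one item, which we call a block.

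**Algorithm 1** The sorted rule, one visit of $I$.

1. If $I$ is new, create a list with the single block $\{1,\dots,n\}$.
2. Close $I$ by applying (4) to the whole list.
3. Draw $a^*$. If it lies in a block, split it off as an item of its own.
4. Continue the history, handing $s(a^*)$ to the player's next set as its $W$.
5. On return, compute $f$, $g$ and the new pair of $a^*$, and remove $a^*$ from the list.
6. Locate the breakpoints of $f$ in the list, and then apply each piece to its range. Do the same for $g$.
7. Reinsert $a^*$ by score, with its new pair and with the running sum it had when removed.

### 3.1 A logarithm of the number of actions pays for the whole visit

**Theorem 1 (exact averaging at logarithmic cost).** *Assume perfect recall and a monotone update, with any iteration weights and any exploration rate. The sorted rule samples histories with the same law as the ordinary solver, and it has the same iterates on the same histories. Moreover:*

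*(a) Each decision on a sampled history, at a set $I$, costs $O(\log|A(I)|)$ operations in the worst case. This includes creating the record, sampling, updating and averaging.*

*(b) After any iteration $T$, an entry of $S_I^T$, an entry of $\bar\sigma^T(I,\cdot)$ or a draw from $\bar\sigma^T(I,\cdot)$ is obtained exactly in $O(\sum_J\log|A(J)|)$ operations. The sum runs over $I$ and the player's earlier sets on the way to $I$. Playing $\bar\sigma^T$ from the root costs $O(\log|A(J)|)$ per decision $J$. Writing out all of $\bar\sigma^T$ costs $O(\sum_I|A(I)|)$.*

*(c) A set at which its player's visits have sampled $k$ distinct actions occupies $O(1+k)$ memory.*

Because the iterates and the output are unchanged, every convergence guarantee for the exact average carries over. If histories contain at most $H$ decisions and sets have at most $A$ actions, the time for $T$ iterations falls from $O(THA)$ to $O(TH\log A)$. The memory is $O(TH)$ however large $A$ is.

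The theorem also improves the bound of Kozuno et al. (2021). For players with $X$ and $X'$ sets and with $A$ and $A'$ actions, their running time is $O(TH(A+A')+\min(TH,X)A+\min(TH,X')A')$. The sorted rule runs the same algorithm in $O(TH\log(AA'))$ and leaves its average ready to play.

## 4 Regret matching cannot avoid the logarithm

Choosing among $n$ actions may take $\log n$ steps by itself, which says nothing about averaging. We therefore make sampling free.

A *branching computation* is told the sampled histories and may depend on them, and on private coins, in any way. It may ask arbitrary measurable yes-or-no questions about its real inputs. It must form its output from those inputs and from constants by the four arithmetic operations. We count only the questions. An algorithm that uses arithmetic and comparisons is a special case, with one question per comparison.

Let $\Gamma_n$ be the following random game. Chance picks one of $n^3$ equally likely hidden outcomes, and one player then picks one of $n$ actions. The other player has no move and needs no traversal. The $n^4$ payoffs are independent and uniform on $(0,1)$.

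**Theorem 2 (the logarithm is necessary).** *(a) Fix $\varepsilon\in(0,1)$, and run outcome sampling on $\Gamma_n$ with regret matching or regret matching+ and any fixed positive iteration weights. There are a horizon $T=\Theta(n)$ and a number $B=\Omega(T\log n)$, with constants depending only on $\varepsilon$, for which the following holds. Any branching computation that receives the sampled payoffs has probability at most $1/5+o(1)$ of returning $\bar\sigma^T$ within $B$ questions.*

*(b) For regret matching and every $K>n+1$, consider $K$ visits of one set, with the values $v_k$ of (3) and the weights $w_k>0$ of (4) as the real inputs. A branching computation that always returns $\sum_k w_k\sigma_k$ asks at least $(K-n-1)\log_2 n$ questions on some input.*

Part (a) concerns typical runs and includes the customary rate $\varepsilon=0.6$. It excludes a cost of $o(\log n)$ per visit, even with the $O(n)$ read-out that the parent-read rule allows itself. Part (b) shows that, in the worst case, a long horizon does not amortize the logarithm away.

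Both proofs use the fact that the answers to the questions fix a rational formula for the output. In (a), the last payoff on which the formula for $\bar\sigma^T(a)$ depends reveals when $a$ left the support. That time confines an earlier payoff to a short interval, and this happens for a constant fraction of the actions.

## 5 What a baseline costs

Schmid et al. (2019) reduce variance by keeping a baseline $b(a)$, an estimate of the payoff of each action. The sampled regret becomes

$$r(a)=\lambda b(a)-c+v\,\mathbf 1\{a=a^*\},\qquad v=\frac{\lambda\,(u-b(a^*))}{\xi(a^*)},\qquad c=\lambda\langle\sigma,b\rangle+\sigma(a^*)\,v. \tag{5}$$

The estimate passed toward the root is $\langle\sigma,b\rangle+\sigma(a^*)(u-b(a^*))/\xi(a^*)$. A single visit can now reorder all of the unsampled actions.

We allow any initial baseline and any change of $b(a^*)$ after a visit, which includes the decaying average of Schmid et al. We treat baselines at the traversing player's own sets. Their additional baselines at the opponent's decisions are not covered.

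In this section an *operation* at a set is one of three things: a visit; a draw from the current strategy or an evaluation of one of its entries; or a closing followed by the reading of one running sum. An entry of the exact average takes one operation at each of the player's sets on the way to it.

### 5.1 Under regret matching+ the clipped regrets lie on one convex curve

**Theorem 3 (regret matching+ with a baseline).** *Under regret matching+ with the sampled regrets (5), any $K$ operations at a set with $n$ actions can be carried out exactly in time $O(n\log n+K\log^2 n)$ and memory $O(n)$.*

Take a group of actions that are not sampled for a while. Imagine also an action with baseline $\beta$ that starts this period at regret zero. Its regret $h(\beta)$ evolves by

$$h(\beta)\leftarrow\big(h(\beta)+\lambda\beta-c\big)^+, \tag{6}$$

so $h$ remains convex. Every action of the group stays on or above this curve. The first time that its regret is clipped at zero it lands on the curve, and it stays there. Until then its regret is an affine expression, and a convex hull detects the first clipping. Afterwards the actions clipped in any one step form a contiguous range in the order of their baselines. Thus an action needs individual attention only once in its group, however often it is clipped.

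### 5.2 Under regret matching the exact average detects point–line incidences

Without clipping the regrets never merge in this way. Hopcroft's problem asks whether any of $N$ points in the plane lies on any of $N$ lines. It can be solved in $O(N^{4/3})$ time (Chan & Zheng, 2022). We know of no algorithm with a smaller exponent, even for integer data of unrestricted size.

**Theorem 4 (regret matching with a baseline).** *Consider regret matching with the sampled regrets (5), and fix $\kappa\in(0,1/3)$.*

*(a) Any $K$ operations at a set with $n$ actions can be carried out exactly in time $O((n+K)\,n^{1/3+\kappa})$ and memory $O(n^{4/3+\kappa})$.*

*(b) Suppose that an algorithm computes the exact average of a game with one decision in time $O(n^{4/3-\kappa})$, given a fixed baseline and the triples $(a^*,\lambda,u)$ of at most $2n$ iterations of uniform sampling. Then Hopcroft's problem with integer data can be solved in time $O(N^{4/3-\kappa})$.*

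Part (b) is a worst-case reduction, in which chance is sampled uniformly as well. Unless the exponent of Hopcroft's problem can be lowered, it shows that the clipping in regret matching+ separates polylogarithmic from polynomial cost.

## 6 Related work

**Averages in sampled solvers.** The closest results are Proposition 1 of Anonymous (2027) and the semi-online average of Kozuno et al. (2021), both linear in the number of actions. Lemma 1 is the argument of the former. Earlier deferred weights appear in Lanctot (2013) and Šustr et al. (2019). Gibson et al. (2012) address games with many actions by changing which actions are traversed. Our rule keeps the sampling scheme and changes its implementation.

**Implicit iterates on a simplex.** Duchi et al. (2008) keep sorted coordinates in a balanced tree with a common shift, so that sparse projected-gradient steps take logarithmic time. Carmon et al. (2020) maintain multiplicative weights and their running sum in near-constant time per sparse update. For a single simplex, the last row of Table 2 is therefore known. They also handle the dense steps of variance reduction, approximately, by Taylor expansion inside groups that merge like a binary counter. Our proof of Theorem 3 uses this merging scheme, which goes back to Bentley & Saxe (1980), with an exact structure inside each group.

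**Tools.** Postponed updates in trees are standard (Sleator & Tarjan, 1983), and matrix-valued updates that carry a running sum are folklore in programming contests. The merging of two solutions of (6) once the larger reaches zero is a classical coupling in queueing theory (Loynes, 1962). Lower bounds from the leaves of a computation tree are in the tradition of Ben-Or (1983). We use the convex hull of Brodal & Jacob (2002) and the range searching of Chazelle et al. (1992) as black boxes.

## 7 Conclusion

Outcome-sampling CFR can keep its exact average at a cost per visit that is logarithmic in the number of actions. For regret matching and regret matching+, no algorithm based on arithmetic and comparisons does better. With baselines the cost is polylogarithmic under regret matching+ and has the conditionally optimal exponent $1/3$ under regret matching.

These results count exact operations. We have not implemented the rules or analyzed rounding errors, and we expect plain arrays to remain faster at sets with few actions. A factor of $\log n$ is left open between Theorems 2 and 3.

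## REFERENCES

Anonymous. What does the average strategy of Monte Carlo CFR actually average? Under review at *ICLR*, 2027.

M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

G. S. Brodal and R. Jacob. Dynamic planar convex hull. In *FOCS*, 2002. Full version arXiv:1902.11169.

N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. In *AAAI*, 2019.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. In *FOCS*, 2020. arXiv:2009.08447.

T. M. Chan and D. W. Zheng. Hopcroft's problem, log\* shaving, 2D fractional cascading, and decision trees. In *SODA*, 2022.

B. Chazelle, M. Sharir, and E. Welzl. Quasi-optimal upper bounds for simplex range searching and new zone theorems. *Algorithmica*, 8, 1992.

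J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML*, 2008.

G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. In *AAAI*, 2021.

R. Gibson, N. Burch, M. Lanctot, and D. Szafron. Efficient Monte Carlo counterfactual regret minimization in games with many player actions. In *NeurIPS*, 2012.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

T. Kozuno, P. Ménard, R. Munos, and M. Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.

M. Lanctot. *Monte Carlo Sampling and Regret Minimization for Equilibrium Computation and Decision-Making in Large Extensive Form Games*. PhD thesis, University of Alberta, 2013.

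M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. In *NeurIPS*, 2009.

R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58, 1962.

J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete & Computational Geometry*, 10, 1993.

M. Schmid, N. Burch, M. Lanctot, M. Moravčík, R. Kadlec, and M. Bowling. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. In *AAAI*, 2019.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

M. Šustr, V. Kovařík, and V. Lisý. Monte Carlo continual resolving for online strategy computation in imperfect information games. In *AAMAS*, 2019.

O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

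M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A PROOFS

### A.1 The sorted rule

**Lemma 1 (closing is exact).** *Suppose that the strategy at a set changes only at its visits, and that the set is closed at each visit before its update. Further closings are allowed, each after the parent has been closed at the same time. Then closing $I$ at time $t$ leaves $s=S_I^t$.*

*Proof.* We use induction over the closings in the order in which they occur. Let $\tau$ be the time of the previous closing of $I$, or zero if there is none. By induction $s=S_I^\tau$, so $\sum_a s(a)=W_I(\tau)$. By induction and (2), $W=W_I(t)$.

If $\tau=t$, then $w=0$ and the claim holds. Otherwise $I$ has not been updated in any iteration after $\tau$, since an update is always preceded by a closing. Its stored strategy is therefore $\sigma_{t'}(I,\cdot)$ for every $t'\in(\tau,t]$. As $w=\sum_{t'\in(\tau,t]}\alpha_{t'}\pi_i^{\sigma_{t'}}(I)$, step (4) adds exactly the missing terms of (1). □

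**Lemma 2 (a list under linear maps).** *Consider a list of $N$ items, each with a positive multiplicity and a vector of fixed dimension. With $O(N)$ memory, each of the following takes $O(\log N)$ operations in the worst case:*

1. *reading or deleting a given item, or inserting one at a given position;*
2. *applying a linear map to all vectors in a contiguous range;*
3. *returning the sum of the vectors, counted with multiplicity;*
4. *drawing an item in proportion to its multiplicity times a nonnegative coordinate whose total is positive;*
5. *finding the first item whose vector passes a constant-time test, provided that all failing items precede all passing ones.*

*Without that proviso, the search still stops in this time, with some item or with none. All vectors can be listed in $O(N)$ operations.*

*Proof.* Store the items at the leaves of an AVL tree with parent pointers. Each node holds the weighted sum of the vectors below it, the vector of its last leaf, and a matrix still owed to its children. The invariant is that the true values of a node's two vectors are obtained by applying the matrices of its proper ancestors, nearest first.

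To apply a matrix to a subtree whose ancestors owe nothing, left-multiply the two vectors and the matrix at its root. To *push* a node, do this to both children with the node's matrix, and reset that matrix to the identity. By linearity both steps preserve the invariant. After pushing along a path from the root, the nodes on the path and their children hold true values.

A read pushes one path. A range is the disjoint union of $O(\log N)$ subtrees attached to two paths. We push these paths, apply the map to the subtrees and recompute the vectors upward. An insertion or deletion pushes one path and makes $O(\log N)$ rotations. Each rotation involves a constant number of nodes, which we push beforehand and recompute afterwards.

The total is held at the root. A draw descends according to the sums of the two children, pushing as it goes. A search descends in the same way, turning left when the last leaf of the left child passes the test, and it tests the leaf that it reaches. Listing pushes every node from the top down. □

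**Proof of Theorem 1.** Each set keeps the list of Lemma 2 with the vectors $(1,x,y,s)$. The multiplicity of an item is the number of actions that it stands for. A second balanced tree, ordered by label, finds the item that contains a given action. We show that the list stays sorted by $x$, and that each action has the score and the mass of Definition 1 and the running sum defined by (4).

This is true for the initial block. In step 2 the total of the list supplies $Y$ and $\sum_a s(a)$. Step (4) is then the linear map $s\leftarrow s+(w/Y)y$, or $s\leftarrow s+(w/n)\cdot1$ if $Y=0$.

In step 3 we draw a uniform label with probability $\varepsilon$, and always if $Y=0$. Otherwise we draw an item by the coordinate $y$ and then a uniform label inside it. A uniform label in an interval is found by bisection in $O(\log n)$ comparisons. Hence $a^*$ has law $\xi$. Splitting a block replaces it by at most three adjacent items with the same vector, which keeps the order. Reading the item of $a^*$ gives what steps 4 and 5 need.

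In step 6 the list is sorted, so a search finds the position of each breakpoint. All positions are found before any map is applied. A piece $x\leftarrow px+q\cdot1$ is linear in the vector. Because $f$ is nondecreasing, the list is sorted once all of its pieces have been applied. The pieces $y\leftarrow px+q\cdot1$ of $g$ do not affect the order. Step 7 puts $a^*$ in its correct place. The invariant is therefore kept, and Lemma 1 shows that the sums are exact.

A visit uses a bounded number of list operations. On the other player's traversal the set only draws an action and reads its probability. After $k$ distinct actions have been sampled at visits, there are at most $\min(n,2k+1)$ items. This proves (a) and (c).

For (b), close at time $T$ the player's sets on the way to $I$, from the top down, reading one running sum at each. Lemma 1 gives $s=S_I^T$ at $I$. Lemma 2 then gives an entry, the total or a draw by the coordinate $s$. If the total is zero we use the uniform strategy. During play the earlier sets are already closed, so each decision needs one closing and one draw. For the full table, close and list every set from the top down and expand the blocks. These extra closings do not change any strategy. □

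### A.2 The lower bound

Once the histories and the coins are fixed, a branching computation is a binary tree with a vector of rational functions of the inputs at each leaf.

Write $R_k$ for the regrets before iteration $k$, $a_k$ for the sampled action and $P_k=\{a:R_k(a)>0\}$. Given the sequences $(a_k)$ and $(P_k)$, every positive part in the recursion is replaced by its argument or by zero. The regrets, the strategies and the output then become rational functions of the inputs, which we call the *formulas of the run*. Two different rational functions agree only on a null set, and there are countably many leaves and formulas. Hence:

(F) For almost every input on which the computation is correct, the functions at the leaf reached are identical to the formulas of the run for the output.

**Proof of Theorem 2(a).** Let $n$ be large, and put

$$D=\frac1{1-\varepsilon},\quad m=\Big\lfloor\frac{\varepsilon(1-\varepsilon)n}{6000}\Big\rfloor,\quad T=10m,\quad M=\Big\lfloor\frac{\varepsilon^2m^2}{6n}\Big\rfloor,\quad B=\frac M4\log_2n .$$

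The numbers $m$, $T$ and $M$ are $\Theta(n)$. With probability $1-O(1/n)$ the $T$ chance outcomes are distinct, and we fix such outcomes. Each sampled payoff $u_k$ is then uniform on $(0,1)$ and independent of $a_k$ and of all earlier iterations. In (3) we have $\lambda=1$, so $0<v_k\le n/\varepsilon$ and $0\le c_k\le D$. Put $V_k=\sum_{j<k}c_j$, and note that $V_k\le DT\le n/4$.

*Step 1: a typical run.* Given the past, $c_k$ has mean $\frac12\sum_a\sigma_k(a)=\frac12$. By Kolmogorov's inequality for martingales, with probability $1-o(1)$,

$$|V_k-k/2|\le n^{2/3}\quad\text{for all }k\le T. \tag{7}$$

The support $P_k$ is nonempty for $k\ge2$. Indeed $a_1\in P_2$. Later, a sampled action in the support stays in it, while a sampled action outside it has $c_k=0$ and lowers no regret. Also, a regret rises only when its action is sampled.

Call an iteration $j\ge2$ *fresh* if $a_j$ has not been sampled before. Given the past, this has probability at least $\varepsilon(1-T/n)\ge\varepsilon/2$. At a fresh iteration $\sigma_j(a_j)=0$, so $c_j=0$ and $v_j=nu_j/\varepsilon$. Let $\theta=0$ for regret matching and $\theta=1$ for regret matching+. For $k>j$, up to the next sample of $a_j$,

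$$R_k(a_j)^+=(v_j+\theta V_j-V_k)^+. \tag{8}$$

For all $k>j$ we have $R_k(a_j)\ge v_j-V_k$.

Call $a_j$ *heavy* if $j\le m$ is fresh and $u_j\ge1/2$. Its regret is at least $n/4$ from then on. The number of heavy actions stochastically dominates a binomial variable with parameters $m-1$ and $\varepsilon/4$. With probability $1-o(1)$ there are thus at least $\varepsilon m/5$ of them. Call this event $\mathcal H$. It depends only on the first $m$ iterations. On $\mathcal H$ the regrets of the heavy actions sum to at least $Z_0=\varepsilon mn/20$ at every $k>m$.

Call $j\in(m,2m]$ a *candidate* if it is fresh and $v_j\in[2m,3m]$. Given the past, this has probability at least $\varepsilon^2m/(2n)$. The number of candidates therefore dominates a binomial variable with mean at least $3M$, and it is at least $2M$ with probability $1-o(1)$.

On $\mathcal H$, until the action of a candidate is sampled again, (8) gives $\sigma_k(a_j)\le3m/Z_0=60/(\varepsilon n)$. The same bound holds for $\xi_k(a_j)$. The action is therefore sampled again with probability at most $60T/(\varepsilon n)\le1/10$. By Markov's inequality, the probability that this happens for more than $M$ of the first $2M$ candidates is at most $1/5$.

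Call a candidate *marked* if its action is not sampled again. Let $\mathcal E$ be the event that $\mathcal H$ and (7) hold and that at least $M$ candidates are marked. We have shown that $\Pr(\mathcal E)\ge4/5-o(1)$.

*Step 2: the formula locates each marked payoff.* Work on $\mathcal E$. Let $j$ be marked, and write $a=a_j$ and $\vartheta=v_j+\theta V_j$. By (7),

$$V_{j+1}\le m+n^{2/3},\qquad 2m\le\vartheta\le4m+n^{2/3},\qquad V_T\ge5m-n^{2/3}.$$

So there is an $e\in(j,T)$ with $V_e<\vartheta\le V_{e+1}$. By (8), $a\in P_k$ exactly when $j<k\le e$.

Call iteration $k$ *idle* if $a_k\notin P_{k+1}$. In that case $a_k\notin P_k$, the formula for $c_k$ is zero, and $\sigma_{k+1}$ has the same formula as $\sigma_k$. Since $V_e\ge\vartheta-D>V_{j+1}$, some iteration strictly between $j$ and $e$ is not idle. Let $\ell$ be the last one. Then $V_{\ell+1}=V_e$, and so

$$0<R_\ell(a)=\vartheta-V_\ell\le c_\ell+c_e\le2D. \tag{9}$$

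As formulas,

$$S^T(a)=\sum_{k\le\ell}\alpha_k\sigma_k(a)+\Big(\sum_{k=\ell+1}^e\alpha_k\Big)\sigma_{\ell+1}(a).$$

No payoff after $u_\ell$ occurs here, and $u_\ell$ occurs only in $\sigma_{\ell+1}(a)$. With $p=\sigma_\ell(a_\ell)$, $P=P_{\ell+1}$ and $Z'=\sum_{a'\in P}R_\ell(a')$, we have

$$\sigma_{\ell+1}(a)=\frac{R_\ell(a)-p\,v_\ell}{Z'+(1-p|P|)\,v_\ell},\qquad v_\ell=\frac{u_\ell}{\xi_\ell(a_\ell)}.$$

The numerator of the derivative in $v_\ell$ is

$$-R_\ell(a)-p\,\big(Z'-|P|\,R_\ell(a)\big).$$

This is negative if $p=0$. If $p>0$, then $P\subseteq P_\ell$ and $P$ contains the heavy actions. Hence $Z'\ge Z_0>2Dn\ge|P|R_\ell(a)$, and the numerator is negative again.

Thus $\ell$ is the largest index of a payoff on which the formula for $S^T(a)$ depends. The same holds for $\bar\sigma^T(a)$, which is a constant multiple of it. By (7) and (9),

$$|v_j+\theta j/2-\ell/2|\le2n^{2/3}+2D\le3n^{2/3}.$$

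So $u_j=\varepsilon v_j/n$ lies in an interval of length at most $6n^{-1/3}$ that is determined by $j$ and by the formula for $\bar\sigma^T(a_j)$.

*Step 3: counting.* Fix the coins, and fix the first $m$ iterations so that $\mathcal H$ holds. The remaining actions and payoffs have joint density $\prod_{k>m}\xi_k(a_k)$. Let $N_k(a)$ count the samples of $a$ before iteration $k$. Since $R_k(a)^+\le N_k(a)\,n/\varepsilon$,

$$\xi_k(a)\le\frac1n+\sigma_k(a)\le C_0\,\frac{1+N_k(a)}n,\qquad C_0=\frac{n^2}{\varepsilon Z_0}=O(1).$$

This bound does not involve the payoffs, and its sum over $a$ is at most $2C_0$. The products of these bounds therefore sum to at most $(2C_0)^T$ over all action sequences.

For a fixed action sequence there are at most $2^B$ leaves of depth at most $B$, and at most $2^T$ choices of $M$ marked iterations. By (F) and Step 2, each leaf and each choice confine the payoffs of a correct run in $\mathcal E$, up to a null set, to a box of volume at most $(6n^{-1/3})^M$. The probability that $\mathcal E$ holds and that the computation is correct within $B$ questions is thus at most

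$$(2C_0)^T\,2^B\,2^T\,(6n^{-1/3})^M=\exp(O(n))\,n^{-M/12}=o(1).$$

Adding the probability that $\mathcal E$ fails proves (a). □

The argument also covers a solver that draws its own actions. Once its coins are fixed, the leaf determines the actions and the sampled payoffs are still independent and uniform. The same count applies without the factor $(2C_0)^T$.

**Proof of Theorem 2(b).** Fix the coins. At the first visit sample action $1$, with a value that gives it a large regret $Q$. All other regrets become negative. At the next $n-1$ visits sample each action $a\ge2$ once, with a value that sets its regret to $-a$. These visits have $c=0$.

From then on sample only action $1$. While its regret is positive, the choice of $v$ gives $c=\sigma(1)v$ any value we wish. At each visit we can therefore put the sum of these values $c$ at $-j-\frac12$ for any $j\in\{1,\dots,n\}$. The support then becomes $\{1,\dots,j\}$. The regret of action $1$ changes by $c\,(1/\sigma(1)-1)$, which is at most $(n+1)n^2/R(1)$ in absolute value. For large $Q$ it stays above $Q/2$ throughout.

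This gives $n^{K-n-1}$ sequences of supports $P_{n+2},\dots,P_K$. No regret is zero after any of these visits, so each sequence occurs on a nonempty open set of inputs. For $k\ge2$, the coefficient of $w_k$ in entry $a$ of the output is the zero function exactly when $a\notin P_k$. Different sequences therefore have different formulas. By (F) the tree has at least $n^{K-n-1}$ leaves, which gives the stated depth. □

### A.3 Regret matching+ with a baseline

We use the following theorem of Brodal & Jacob (2002). A set of $N$ points in the plane can be kept in $O(N)$ memory under insertions and deletions, in amortized time $O(\log N)$ each. A point that minimizes a given linear function can be found in time $O(\log N)$.

In this part $x$ denotes the regret. A *step* replaces $x$ by $(x+\lambda b-c)^+$ for every action of a group.

**Lemma 3 (one group).** *A group that starts with $N$ actions, with nonnegative regrets and fixed baselines, can be kept in $O(N)$ memory under the following requests:*

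- *performing a step;*
- *adding $px+q$ to every running sum, for given $p$ and $q$;*
- *reading or deleting an action;*
- *returning the totals of $x$, $xb$ and $s$;*
- *drawing an action in proportion to $x$.*

*Any $K$ requests, together with building the group, take $O((N+K)\log N)$ time.*

*Proof.* Call an action *free* until the first step at which $x+\lambda b-c<0$, and *tied* afterwards. We keep two lists of Lemma 2, one for the free actions and one for the tied actions sorted by $b$. The vector of an action is $(1,b,b^2,x,xb,\eta,s)$, where $\eta$ is an auxiliary slope. Every request other than a step is a constant number of list operations.

Let $\Lambda$ and $C$ be the sums of $\lambda$ and $c$ over the steps so far. A free action with initial regret $x_0$ has $x=x_0+\Lambda b-C$. We keep the points $(b,x_0)$ of the free actions in the structure of Brodal and Jacob. Equal points are stored once, with a list of their actions. A point is removed when it has no free action left.

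A step has three parts.

(i) Update $\Lambda$ and $C$, and apply to both lists the linear map
$$x\leftarrow x+\lambda b-c,\qquad xb\leftarrow xb+\lambda b^2-cb,\qquad\eta\leftarrow\eta+\lambda .$$

(ii) Set $x=xb=\eta=0$ for all tied actions with $x<0$.

(iii) While the minimum of $x_0+\Lambda b-C$ over the free actions is negative, move a minimizer to the tied list, with $x=xb=\eta=0$ and with its running sum unchanged.

Let $h$ start as the zero function and follow (6). It is convex and nonnegative, and it is used only in the analysis. We claim that between steps every action has $x\ge h(b)$, and that every tied action has $x=h(b)$ with $\eta$ a subgradient of $h$ at $b$.

The claim holds initially. Write $\tilde h(\beta)=h(\beta)+\lambda\beta-c$, so that the new function is $\tilde h^+$. After (i) the claim holds with $\tilde h$ in place of $h$. An action with $x<0$ has $\tilde h(b)<0$. Then $\tilde h^+$ attains its minimum value zero at $b$, so the values $x=\eta=0$ satisfy the claim. An action with $x\ge0$ has $x\ge\tilde h^+(b)$. If it is tied, then $\tilde h^+\ge\tilde h$ with equality at $b$, so $\eta$ remains a subgradient. This proves the claim.

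It remains to carry out (ii) quickly. Suppose that after (i) some tied action, with baseline $b_0$, has $x<0$. Since $\tilde h$ is convex, the tied actions with $x<0$ form a contiguous range. Every other tied action satisfies

$$0>\tilde h(b_0)\ge x+\eta\,(b_0-b)\ge\eta\,(b_0-b).$$

Hence $\eta<0$ before the range and $\eta>0$ after it. The test "$x<0$ or $\eta>0$" therefore passes exactly from the start of the range onward. The test "$x\ge0$ and $\eta>0$" passes exactly after its end. Two searches find the range, and one linear map resets it. If no tied action has $x<0$, the first search returns no item or an item with $x\ge0$, and we do nothing.

A step thus costs $O(\log N)$, plus amortized $O(\log N)$ for each action moved in (iii). Each action is moved at most once. □

**Proof of Theorem 3.** Divide the visits into epochs of $n$. At the start of an epoch, read all actions and build one base group from them. The other groups have distinct ranks, and a group of rank $j$ starts with at most $2^j$ actions. There are $O(\log n)$ groups at any time. Each action keeps a pointer to its group and its item.

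The totals of the groups give $Y=\sum_a x(a)$, $\sum_a s(a)$ and $\langle\sigma,b\rangle=\sum_a x(a)b(a)/Y$. If $Y=0$ we use the uniform strategy and the total of the baselines, which we keep separately. A closing is one request to each group. A draw from $\sigma$ first selects a group by its total regret and then an action inside it.

At a visit, once $v$ and $c$ have been computed from (5), read and delete $a^*$ and perform the step in every group. Give $a^*$ its new regret and baseline, and make it a group of rank zero. While two groups have the same rank $j$, read all their actions and build from them one new group of rank $j+1$, in which all actions are free. The regrets are then those of regret matching+, and Lemma 1 applies to the sums.

An operation makes $O(1)$ requests to each group, which contributes $O(\log^2 n)$. Over $K$ operations a group of rank $j$ is built at most $K/2^j$ times. Each such group contributes a further $O(2^j\log n)$, including the final reading of its actions. Summing over $j\le\log_2 n$ gives $O(K\log^2 n)$. The base groups contribute $O((1+K/n)\,n\log n)$. The initial sizes of the current groups sum to at most $2n$, so the memory is $O(n)$. □

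### A.4 Regret matching with a baseline

We use the following planar range-searching bound (Chazelle et al., 1992; see also Matoušek, 1993). For any fixed $\delta>0$ and $N\le m\le N^2$, a set of $N$ weighted points can be preprocessed in $O(m^{1+\delta})$ time and memory. The total weight in a query halfplane is then found in $O(N^{1+\delta}/\sqrt m)$ time.

**Lemma 4 (sums of positive parts).** *Let $F(z)=\sum_j\omega_j\langle p_j,z\rangle^+$ have at most $N$ terms, with $\omega_j\in\mathbb R$, $p_j\in\mathbb R^2\times\{1\}$ and $z\in\mathbb R^3$. For any fixed $\delta>0$, inserting a term and evaluating $F$ each take amortized time $O(N^{1/3+\delta})$.*

*Proof.* The value $F(z)$ is the inner product of $z$ with the sum of $\omega_jp_j$ over the points in the halfplane $\langle p,z\rangle\ge0$. This takes three range queries. Keep the terms in batches whose sizes are distinct powers of two, and rebuild when two batches of equal size merge. Take $m=k^{4/3}$ for a batch of size $k$. After adjusting $\delta$, the batch costs $O(k^{1/3+\delta})$ per term to build and $O(k^{1/3+\delta})$ to query. Each term enters at most one batch of each size, and both sums over the sizes are geometric. □

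**Proof of Theorem 4(a).** Work in epochs of $n$ operations. Let $\Lambda$ and $C$ be the sums of $\lambda$ and $c$ within the epoch. By (5),

$$R(a)=q(a)+\Lambda b(a)-C,$$

where $q(a)$ and $b(a)$ need to change only when $a$ is sampled.

Build a balanced binary tree over the labels. At each node keep, by Lemma 4, the sum of $\langle(q(a),b(a),1),z\rangle^+$ over the labels below it. At $z=(1,\Lambda,-C)$ this is their total positive regret. The root thus gives the normalizer $Y$, and a descent draws from $\sigma$. One more sum at the root, with weights $b(a)$, gives $Y\langle\sigma,b\rangle$. The case $Y=0$ is handled as in Theorem 3. When an action changes, cancel its old term by inserting it with the opposite weight, and insert its new term. This is done at $O(\log n)$ nodes.

For the average, index the closings of the epoch by $k$, with the values $w_k,Y_k,\Lambda_k,C_k$ that were then in force. Keep the function

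$$G(q,\beta)=\sum_{k:\,Y_k>0}\frac{w_k}{Y_k}\,\big\langle(\Lambda_k,C_k,1),(\beta,-1,q)\big\rangle^+ +\sum_{k:\,Y_k=0}\frac{w_k}n .$$

Lemma 4 maintains the first sum, and the second is a single number. A closing increases $G(q(a),b(a))$ by exactly $w\,\sigma(a)$ for every $a$. Hence $s(a)=o(a)+G(q(a),b(a))$ for an offset $o(a)$. We reset the offset, by two evaluations, whenever $q(a)$ or $b(a)$ changes. The total $\sum_a s(a)$ is the last $W$ received, which we store.

Each sum has $O(n)$ terms in an epoch, and an operation makes $O(\log n)$ insertions and evaluations. Building at the start of an epoch and reading all actions at its end cost as much as $O(n)$ operations. Taking $\delta<\kappa$ gives the time bound. The memory is bounded by the time of one epoch. Exactness follows from Lemma 1. □

**Proof of Theorem 4(b).** Vertical lines are handled by sorting. Write the points as $(\beta_j,\gamma_j)$ and the other lines as $\gamma+\mu_k\beta=\nu_k$, with $\mu_1\le\dots\le\mu_N$, repeating a line if fewer than $N$ remain. Put

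$$\rho_{jk}=\gamma_j+\mu_k\beta_j-\nu_k .$$

If $L_0$ bounds the integer coefficients of the original lines, a nonzero $\rho_{jk}$ has absolute value at least $1/L_0$. Multiply all $\gamma_j,\mu_k,\nu_k$ by $2L_0$. Now $\rho_{jk}=0$ at an incidence, and $|\rho_{jk}|\ge2$ otherwise. Let $L\ge1$ bound the absolute values of all $\beta_j,\gamma_j,\mu_k,\nu_k$.

Use $n=3N+1$ actions. Action $0$ has baseline zero. For each point there are three actions $(j,e)$, with $e\in\{-1,0,1\}$ and baseline $\beta_j$. Put

$$Q=500n^3L^4,\qquad\nu_0=(n+4)L^2,\qquad\mu'_0=\mu_1-1,\qquad\mu'_k=\mu_k+\frac k{4NL}\quad(k\ge1).$$

The $\mu'_k$ increase strictly and satisfy $|\mu'_k|\le2L$. We specify each iteration by $(a^*,\lambda,v)$ and take $u=b(a^*)+v/(n\lambda)$.

*Writing the points.* The first $n$ iterations have $\lambda=1$. The first samples action $0$ with $v=(Q+\bar b)\,n/(n-1)$, where $\bar b$ is the mean baseline. By (5) this gives $R(0)=Q$. Every other regret is at most $3L-Q/(n-1)\le-nL^2$.

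The next $n-1$ iterations sample each other action once. As long as only action $0$ has positive regret, $c=0$ and an unsampled regret moves by its baseline. We can therefore choose the values $v$ so that after iteration $n$

$$R(0)=Q,\qquad R(j,e)=\gamma_j+e+\mu'_0\beta_j-\nu_0\le-nL^2.$$

During these iterations each $R(j,e)$ is within $(n-1)L$ of its value after iteration $1$ or of its value after iteration $n$. It is therefore negative throughout, as assumed.

*Sweeping the lines.* For $k=1,\dots,N$, iteration $n+k$ samples action $0$ with $\lambda=\mu'_k-\mu'_{k-1}$ and $v=\nu_k-\nu_{k-1}$. Then $0<\lambda\le4L$ and $|v|\le(n+5)L^2$. Let $E_k$ be the sum of $c-v$ over the first $k$ of these iterations. By (5), after iteration $n+k$,

$$R(0)=Q-E_k,\qquad R(j,e)=e+\gamma_j+\mu'_k\beta_j-\nu_k-E_k .$$

We show by induction that $|E_k|\le k/(4n)$. If this holds for $k-1$, then $R(0)\ge Q/2$ and every other regret is at most $6L^2$. So $1-\sigma(0)\le12nL^2/Q$ in the next iteration, and

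$$|c-v|=\big|\lambda\langle\sigma,b\rangle-(1-\sigma(0))v\big|\le\frac{12nL^2}Q\,(n+9)L^2\le\frac1{4n}.$$

This completes the induction. It follows that $R(j,e)=e+\rho'_{jk}$ with $|\rho'_{jk}-\rho_{jk}|\le1/2$. One more arbitrary iteration puts the last strategy into the average. The horizon is $T=n+N+1\le2n$.

*Reading the answer.* For every real $\rho$,

$$(\rho+1)^+-2\rho^++(\rho-1)^+=(1-|\rho|)^+ .$$

Consider $\bar\sigma^T(j,1)-2\bar\sigma^T(j,0)+\bar\sigma^T(j,-1)$. The first $n+1$ iterations give the three actions equal probabilities and contribute zero. Iteration $n+k+1$ contributes a positive multiple of $(1-|\rho'_{jk}|)^+$. This is positive if $\rho_{jk}=0$ and zero otherwise. The second difference is therefore positive exactly when point $j$ lies on one of the lines.

Finally, these iterations occur with positive probability in an actual game. Give chance $T$ hidden outcomes, with probabilities proportional to the chosen values of $\lambda$. Sample chance and the player uniformly, and let iteration $t$ draw outcome $t$ and the chosen action, with the chosen payoff. The true values of $\lambda$ and $v$ are ours times one positive constant, which scales all regrets and changes no strategy. The reduction takes $O(N\log N)$ operations besides the call to the assumed algorithm, and (b) follows. □
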